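\documentclass[reprint,amsmath,amssymb,aps,prx,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem*{mainres}{Main result}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\LI}{\hat{\Lambda}_{\mathrm{LI}}}
\newcommand{\LU}{\hat{\Lambda}_{\mathrm{U1}}}
\newcommand{\eZ}{\epsilon_{\mathrm{Z}}}
\newcommand{\eQ}{\epsilon_{\mathrm{QPT}}}
\newcommand{\CZ}{C_{\mathrm{Z}}}
\newcommand{\CQ}{C_{\mathrm{QPT}}}
\newcommand{\HZ}{H_{\mathrm{Z}}}
\newcommand{\UZ}{U_{\mathrm{Z}}}

\begin{document}

\title{Guarantees for Zeno Hamiltonian learning via pure-state tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learned Hamiltonian can certify a quantum device only if it comes with
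an error bound. Franceschetto \emph{et al.} proved such a bound for a
protocol that isolates small patches by the quantum Zeno effect and
reconstructs them by process tomography. Their proof imports a
diamond-norm tomography bound, which rests on matrix concentration, and a
convergence theorem for kicked dynamics. We give a short proof that uses
neither. The theorem compares two unitary channels, so the statistical
error matters only on pure inputs and rank-two observables, where a
second moment and a scalar tail bound control it. The error of the kicks
follows by expanding a single step and telescoping. We recover the
theorem with its original constants, and lower the sufficient number of
copies for an $n$-qubit patch from order $n\,144^n$ to order $100^n$.
\end{abstract}

\maketitle

\section{Introduction}

Checking that a quantum simulator works as intended requires learning its
Hamiltonian to a known accuracy. When the interactions are local, fast
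control can cut a large system into small patches that are learned
separately~\cite{huang}. Franceschetto, Pagliaro, Pereira, Zambrano and
Ac\'in~\cite{source} make the cuts with unitary kicks, through the quantum
Zeno effect (QZE), and learn each patch by quantum process tomography
(QPT). Their main theorem gives numbers of kicks and copies that suffice
to control the diamond-norm error on a patch.

Its proof, however, delegates the work to two substantial results. The
first bounds the diamond-norm error of the raw linear-inversion estimate.
This takes a matrix-variance calculation, the matrix Bernstein
inequality~\cite{pls,tropp}, and a conversion from the operator norm of
the Choi matrix to the diamond norm~\cite{oufkir}. The second bounds the
error of finitely many kicks, and comes at the end of a chain of results
on time-dependent Hamiltonians and product formulas~\cite{onebound}.

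Here we prove the theorem directly. Our main observation is that the
diamond-norm error of the raw estimate never has to be bounded. The target
and the final estimate are both unitary, so their diamond distance is
attained by one pure input, with no ancilla, and one observable of rank
two. The triangle inequality can therefore be applied to these tests
alone, and on them the noise is bounded by the Euclidean length of an
average of independent vectors. For the kicks, we give an operator close
to the identity that carries one ideal step into one real step, up to
second order. Beyond textbook properties of norms, the only outside tool
is McDiarmid's scalar inequality.

Section~\ref{sec:prelim} sets up the kicks and the tomography and states
three lemmas. Section~\ref{sec:protocol} recalls the protocol, and
Section~\ref{sec:bounds} states its guarantees.
Section~\ref{sec:discussion} relates the argument to earlier work. The
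whole proof of the theorem is in Appendix~\ref{app:thm}, and the other two
appendices derive its consequences for the Hamiltonian coefficients.

\section{Preliminaries}\label{sec:prelim}

All spaces are finite dimensional. We write $\|\cdot\|$, $\|\cdot\|_1$ and
$\|\cdot\|_2$ for the operator, trace and Frobenius norms, and
$\|\cdot\|_\diamond$ for the diamond norm. Pure states are identified with
their projectors.

\subsection{Unitary kicks}\label{sub:kicks}

Let $H$ be the Hamiltonian and $K=\sum_{k=1}^m\lambda_kP_k$ the kick, a
unitary with distinct eigenvalues $\lambda_k$, spectral projectors $P_k$
and gap\footnote{Reference~\cite{source} describes $\xi$ as an inverse gap.
It has to be the gap itself, since the bound must deteriorate as $K$
approaches the identity. For the $Z$ kicks of the protocol the gap is $2$,
so the other reading only enlarges $\CZ$ and is covered as well.}
$\xi=\min_{k\ne l}|\lambda_k-\lambda_l|$. The evolution with $r$ kicks in
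time $T$ and its Zeno limit are
\begin{equation}
V_r=K^{-r}\bigl(Ke^{-iHT/r}\bigr)^r,\qquad \UZ=e^{-i\HZ T},
\end{equation}
where $\HZ=\sum_kP_kHP_k$. The following bound is due to Burgarth
\emph{et al.}~\cite{onebound}. We reprove it in Appendix~\ref{app:thm}.

\begin{lemma}\label{lem:kicks}
For every $r\ge1$, $\|V_r-\UZ\|\le\CZ/r$, where
\[
\CZ=2\Bigl(\frac{\sqrt m}{\xi}+1\Bigr)T\|H\|\bigl(1+2T\|H\|\bigr).
\]
\end{lemma}

\subsection{Process tomography}\label{sub:qpt}

The constant in Ref.~\cite{source},
\begin{equation}
\CQ(n)=\tfrac83\,3^{2n}2^{4n}=384\cdot144^{n-1},
\end{equation}
is that of Pauli tomography~\cite{pls}, which is also the design used in
its experiment. A setting consists of one of the $6^n$ products
$\psi=\psi^{(1)}\otimes\dots\otimes\psi^{(n)}$ of Pauli eigenstates as
input, and one of the $3^n$ product Pauli bases as measurement. There are
$N=N_{\mathrm{copies}}$ independent shots. Either all settings are used
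equally often, or each shot draws its setting uniformly at random.

Let $\psi_t$ be the input of shot $t$ and $\phi_t$ the basis state
observed. Put $D(\psi)=\bigotimes_{i=1}^n(3\psi^{(i)}-\I)$. The
linear-inversion estimate is~\cite[Prop.~1]{pls}
\begin{equation}\label{eq:LI}
\LI(\rho)=\frac{2^n}{N}\sum_{t=1}^N\Tr[D(\psi_t)\rho]\,D(\phi_t).
\end{equation}
To find its mean, note that on one qubit $\sum_\psi\psi=3\I$ and
$\sum_\psi\Tr(\psi\rho)\psi=\rho+\Tr(\rho)\I$. Taking tensor products,
\begin{equation}\label{eq:frame}
\sum_\psi\Tr(\psi\rho)D(\psi)=3^n\rho=\sum_\psi\Tr[D(\psi)\rho]\,\psi .
\end{equation}
Let $\omega_\psi$ be the output state for input $\psi$. By the first
equality, $D(\phi)$ averages to $\omega_\psi$ over bases and outcomes, so
\begin{equation}\label{eq:mean}
\E\LI(\rho)=3^{-n}\sum_\psi\Tr[D(\psi)\rho]\,\omega_\psi .
\end{equation}
By the second, $\E\LI$ is the channel being measured.

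We measure errors with \emph{pure-state tests}. For a
Hermiticity-preserving map $\Phi$ on $n$ qubits, define
\begin{equation}
\|\Phi\|_*=\max_{\chi,\eta,\eta'}\Tr\bigl[(\eta-\eta')\,\Phi(\chi)\bigr],
\end{equation}
where $\chi,\eta,\eta'$ are pure $n$-qubit states. This is a seminorm, and
$\|\Phi\|_*\le\|\Phi\|_\diamond$ because $\|\eta-\eta'\|\le1$. It loses
nothing on unitary channels, and its sampling error is easy to bound.

\begin{lemma}\label{lem:tests}
If $\Phi$ is a difference of two unitary channels, then
$\|\Phi\|_*=\|\Phi\|_\diamond$.
\end{lemma}

\begin{lemma}\label{lem:noise}
With probability at least $1-\delta$,
\[
\|\LI-\E\LI\|_*^2\le\frac{8\cdot100^n+6\cdot64^n\ln(1/\delta)}{N}.
\]
\end{lemma}

\section{Protocol overview}\label{sec:protocol}

We recall the protocol of Ref.~\cite{source}. Fix a patch of $n$ qubits,
and prepare the rest $S$ of the system in a state $\sigma$. The kicks
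\emph{isolate} the patch if
\begin{equation}
\Lambda(\rho)=\Tr_S\bigl[\UZ(\rho\otimes\sigma)\UZ^\dagger\bigr]
\end{equation}
is a unitary channel. This is the target. The channel that tomography
actually measures is
\begin{equation}
\Lambda_r(\rho)=\Tr_S\bigl[V_r(\rho\otimes\sigma)V_r^\dagger\bigr].
\end{equation}
The estimate $\LI$ is then rounded to a unitary channel $\LU$, by
reshaping the leading eigenvector of its Choi matrix and taking the polar
factor. We use nothing about this step except that $\LU$ is unitary.
Writing $\Lambda$ and $\LU$ as conjugations by $e^{-i\bar HT}$ and
$e^{-i\hat HT}$ gives the patch Hamiltonian $\bar H$ and its estimate
$\hat H$.

To learn all of $H$, the protocol runs a fixed number of kick
configurations and measures the patches of each in parallel. Every term of
$H$ lies in some patch, and every coefficient of $H$ is recovered by
adding and subtracting patch coefficients.

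For example, on a nearest-neighbor chain every third qubit is prepared in
$|0\rangle$ and kicked with $Z$. A Pauli term meets at most one kicked
qubit, and it survives in $\HZ$ exactly when it acts there as $\I$ or $Z$.
The kicked qubits thus stay in $|0\rangle$ under $\UZ$, and each pair
between them is isolated whatever the state of the other pairs. The
two-body coefficients of a pair are those of $H$. Each one-body
coefficient is shifted by a two-body coefficient of the adjacent bond. The
three translates of the pattern cover all bonds, so the shifts can be
subtracted.

\section{Performance guarantees}\label{sec:bounds}

The three statements below are Theorem~1, Corollary~1.1 and the Main
result of Ref.~\cite{source}. The weaker condition~\eqref{eq:better} is an
addition.

\begin{theorem}\label{thm}
Suppose that the kicks isolate an $n$-qubit patch with target $\Lambda$.
Let $\epsilon,\delta\in(0,1)$ and $\epsilon=\eZ+\eQ$ with $\eZ,\eQ>0$. If
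\begin{equation}\label{eq:hyp}
N\ge\frac{\CQ(n)}{\eQ^2}\ln\frac{2^{4n}}{\delta}
\qquad\text{and}\qquad r\ge\frac{2\CZ}{\eZ},
\end{equation}
then, with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
\|\LU-\Lambda\|_\diamond\le\|\LU-\LI\|_\diamond+\epsilon .
\end{equation}
The condition on $N$ can be relaxed to
\begin{equation}\label{eq:better}
N\ge\frac{8\cdot100^n+6\cdot64^n\ln(1/\delta)}{\eQ^2}.
\end{equation}
\end{theorem}

For $n=2$ and $\delta=0.05$, condition~\eqref{eq:better} asks for about a
third of the copies in~\eqref{eq:hyp}.

To pass to coefficients, expand $\bar H$ and $\hat H$ in Pauli strings
$h_j$, with coefficients $c_j$ and $\hat c_j$. The identity component is
an unobservable phase, so $\Delta c=c-\hat c$ lists the other components.

\begin{corollary}\label{cor}
If~\eqref{eq:claim} holds and $\|\bar H\|,\|\hat H\|\le1/(\pi T)$, then
\begin{equation}\label{eq:coeff}
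\|\Delta c\|_2\le\frac{\pi}{T}\bigl(\|\LU-\LI\|_\diamond+\epsilon\bigr).
\end{equation}
\end{corollary}

Now consider all $n_p$ patches. Assume the norm condition of the corollary
on each, and let $\varepsilon_i$ be the right-hand side
of~\eqref{eq:coeff} for patch $i$.

\begin{mainres}
With $O(\ln(n_p)/\eQ^2)$ copies and $O(1/\eZ)$ kicks per copy, the protocol
recovers the coefficient vector of $H$ to Euclidean error
$O\bigl(n_p\sum_i\varepsilon_i\bigr)$, with probability at least
$1-\delta$.
\end{mainres}

As in Ref.~\cite{source}, the implied constants depend on $n$, on $\delta$,
on the number of configurations and, for the kicks, on $\CZ$. The three
statements are proved in Appendices~\ref{app:thm}, \ref{app:cor}
and~\ref{app:global}, respectively.

\section{Discussion and Conclusion}\label{sec:discussion}

We have proved the guarantees of Zeno-based Hamiltonian learning without
matrix concentration and without time-dependent Hamiltonians. The main
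saving comes from using unitarity before the triangle inequality.
Reference~\cite{source} passes through a bound on
$\|\LI-\Lambda\|_\diamond$. That bound is not part of the theorem, and we
neither use nor claim it.

The statistical ingredients have known sources. That two unitary channels
are optimally distinguished without an ancilla is a textbook
fact~\cite[Sec.~3.3]{watrous}, whose proof we include. Low rank is used to
convert between norms in projected least squares~\cite{gkkt,pls}. A
Frobenius second moment followed by McDiarmid's inequality is Yu's
argument for Pauli tomography of states~\cite{yu}. What we add is that the
first fact lets Yu's argument prove this diamond-norm guarantee. The
closest analyses of process tomography~\cite{pls,oufkir,zambrano} treat
general channels and rely on matrix concentration.

For the kicks, convergence was first derived from the mean ergodic
theorem~\cite{flp}. Explicit $1/r$ bounds were then obtained from a power
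series~\cite{bfgp} and by integration by parts~\cite{onebound}. Our
argument exploits the same cancellation as Ref.~\cite{onebound}, but
within one step. It splits $H$ as in Riesz's proof of the mean ergodic
theorem, and then applies a first-order Schrieffer--Wolff transformation,
a device used for continuous strong coupling in Ref.~\cite{gong}. When the
kick is a reflection, the Trotter formula gives another short
route~\cite{dizaji}, but the theorem allows arbitrary kicks.

Two improvements lie beyond the elementary argument. First, the base $100$
is not optimal. The seminorm $\|\Phi\|_*$ is at most $2^{n+1}$ times the
operator norm of the normalized Choi matrix of $\Phi$. Replacing
Lemma~\ref{lem:noise} by the matrix bound of Ref.~\cite[Prop.~5]{pls}
therefore gives order $n\,36^n$. Second, $\CZ$ grows with the system size.
A December 2026 revision~\cite{revised} of Ref.~\cite{source} reformulates
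the guarantees, still using matrix Bernstein, and obtains a
size-independent kick error of order $1/r^2$ under further assumptions on
$H$, the kicks and $\sigma$. We have treated the 2025 theorem and do not
reprove that local bound. Where it applies, it can replace
Eq.~\eqref{eq:bias} below with no other change to the argument.

\begin{thebibliography}{99}
\bibitem{huang} H.-Y. Huang, Y. Tong, D. Fang, and Y. Su, Learning
many-body Hamiltonians with Heisenberg-limited scaling, Phys. Rev. Lett.
\textbf{130}, 200403 (2023).
\bibitem{source} G. Franceschetto, E. Pagliaro, L. Pereira, L. Zambrano,
and A. Ac\'in, Hamiltonian learning via quantum Zeno effect,
arXiv:2509.15713 (2025 version).
\bibitem{pls} T. Surawy-Stepney, J. Kahn, R. Kueng, and M. Gu\c{t}\u{a},
Projected least-squares quantum process tomography, Quantum \textbf{6},
844 (2022), arXiv:2107.01060.
\bibitem{tropp} J. A. Tropp, User-friendly tail bounds for sums of random
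matrices, Found. Comput. Math. \textbf{12}, 389 (2012).
\bibitem{oufkir} A. Oufkir, Sample-optimal quantum process tomography with
non-adaptive incoherent measurements, arXiv:2301.12925 (2023).
\bibitem{onebound} D. Burgarth, P. Facchi, G. Gramegna, and K. Yuasa, One
bound to rule them all: from Adiabatic to Zeno, Quantum \textbf{6}, 737
(2022), arXiv:2111.08961, Corollary~4.
\bibitem{watrous} J. Watrous, \emph{The Theory of Quantum Information}
(Cambridge University Press, 2018).
\bibitem{gkkt} M. Gu\c{t}\u{a}, J. Kahn, R. Kueng, and J. A. Tropp, Fast
state tomography with optimal error bounds, J. Phys. A \textbf{53}, 204001
(2020).
\bibitem{yu} N. Yu, Sample efficient tomography via Pauli measurements,
arXiv:2009.04610 (2020).
\bibitem{zambrano} L. Zambrano, Quantum tomography for non-iid sources,
arXiv:2602.22057 (2026).
\bibitem{flp} P. Facchi, D. A. Lidar, and S. Pascazio, Unification of
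dynamical decoupling and the quantum Zeno effect, Phys. Rev. A
\textbf{69}, 032314 (2004).
\bibitem{bfgp} D. Burgarth, P. Facchi, G. Gramegna, and S. Pascazio,
Generalized product formulas and quantum control, arXiv:1906.04498 (2019).
\bibitem{gong} Z. Gong, N. Yoshioka, N. Shibata, and R. Hamazaki, Error
bounds for constrained dynamics in gapped quantum systems: Rigorous
results and generalizations, arXiv:2001.03421 (2020).
\bibitem{dizaji} K. Rajabzadeh Dizaji, L. Kim, M. Marvian, and C. Arenz,
Higher-order Zeno sequences, arXiv:2511.20792 (2025).
\bibitem{revised} G. Franceschetto, E. Pagliaro, L. Pereira, L. Zambrano,
and A. Ac\'in, Learning local Hamiltonians via quantum Zeno effect,
arXiv:2509.15713 (version dated December 2026).
\bibitem{mcdiarmid} C. McDiarmid, On the method of bounded differences, in
\emph{Surveys in Combinatorics, 1989} (Cambridge University Press, 1989),
pp. 148--188.
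\end{thebibliography}

\appendix

\section{Proof of theorem}\label{app:thm}

We first deduce the theorem from the three lemmas, and then prove them.

\begin{proof}[Proof of Theorem~\ref{thm}]
By Lemma~\ref{lem:tests}, the triangle inequality for $\|\cdot\|_*$, and
$\|\cdot\|_*\le\|\cdot\|_\diamond$,
\begin{align}
\|\LU-\Lambda\|_\diamond&=\|\LU-\Lambda\|_*\nonumber\\
&\le\|\LU-\LI\|_\diamond+\|\LI-\E\LI\|_*\nonumber\\
&\quad+\|\E\LI-\Lambda\|_* .\label{eq:split}
\end{align}
Under~\eqref{eq:better}, Lemma~\ref{lem:noise} bounds the second term by
$\eQ$ with probability at least $1-\delta$. In the third term,
$\E\LI=\Lambda_r$. Appending $\sigma$ and tracing out $S$ are channels and
do not increase the diamond norm, so Lemma~\ref{lem:kicks} gives
\begin{equation}\label{eq:bias}
\|\Lambda_r-\Lambda\|_\diamond\le2\|V_r-\UZ\|\le2\CZ/r\le\eZ .
\end{equation}
Finally, \eqref{eq:hyp} implies~\eqref{eq:better}, because
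$6\cdot64^n\le\CQ(n)$ and $8\cdot100^n\le\CQ(n)\ln16$ for all $n\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kicks}]
Put $\tau=T/r$, $h=\|H\|$ and $\kappa=\sqrt m/\xi$. The operator $\HZ$
commutes with $K$, and $\|\HZ\|\le h$. Define
\[
F=\sum_{k\ne l}\frac{P_kHP_l}{1-\bar\lambda_k\lambda_l},
\quad\text{so that}\quad F-K^\dagger FK=H-\HZ .
\]
Each $P_kF=P_kH\sum_{l\ne k}P_l/(1-\bar\lambda_k\lambda_l)$ has norm at
most $h/\xi$. These $m$ operators have orthogonal ranges, so
$\|F\|\le\kappa h$.

Let $W=Ke^{-i\tau H}$, $W_0=Ke^{-i\tau\HZ}$ and $G=\I+i\tau F$. Expanding
the exponentials,
\begin{align*}
K^\dagger WG&=\I+i\tau(F-H)+R,\\
K^\dagger GW_0&=\I+i\tau(K^\dagger FK-\HZ)+R_0 .
\end{align*}
Here $\|R\|,\|R_0\|\le(\frac12+\kappa)\tau^2h^2$, by
$|e^{-ix}-1+ix|\le x^2/2$ and $|e^{-ix}-1|\le|x|$. The linear terms agree
by the choice of $F$. Since $W$ and $W_0$ are unitary, telescoping gives
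\[
\|W^rG-GW_0^r\|\le r\|WG-GW_0\|\le(1+2\kappa)r\tau^2h^2 .
\]
Replacing both copies of $G$ on the left by $\I$ costs at most
$2\tau\kappa h$. As $W^r=K^rV_r$ and $W_0^r=K^r\UZ$,
\[
\|V_r-\UZ\|\le\frac{2\kappa Th+(1+2\kappa)T^2h^2}{r}\le\frac{\CZ}{r}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
Let $U,U'$ be the two unitaries and $\{e_j\}$ an orthonormal eigenbasis of
$U^\dagger U'$. The diamond distance is attained at a unit vector
$v=\sum_je_j\otimes v_j$ of the system and an ancilla. The unit vector
$x=\sum_j\|v_j\|e_j$ satisfies
\[
\langle x|U^\dagger U'|x\rangle=\langle v|U^\dagger U'\otimes\I|v\rangle .
\]
The trace distance of two pure states depends only on their overlap, so
$\chi=|x\rangle\langle x|$ has $\|\Phi(\chi)\|_1=\|\Phi\|_\diamond$. Now
$\Phi(\chi)$ is Hermitian, traceless and of rank at most two. It therefore
equals $a(\eta-\eta')$ with $a\ge0$ and orthogonal pure states
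$\eta,\eta'$, and
$\Tr[(\eta-\eta')\Phi(\chi)]=2a=\|\Phi(\chi)\|_1$.
\end{proof}

For the last lemma we use McDiarmid's inequality~\cite{mcdiarmid}: if a
real function $f$ of $N$ independent variables changes by at most $b$ when
any one variable changes, then $f\le\E f+b\sqrt{(N/2)\ln(1/\delta)}$ with
probability at least $1-\delta$.

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Put $X_t=2^nD(\psi_t)\otimes D(\phi_t)$ and
$Y=\frac1N\sum_t(X_t-\E X_t)$. By~\eqref{eq:LI},
\[
f:=\|\LI-\E\LI\|_*=\max_{M=\chi\otimes(\eta-\eta')}\Tr(MY).
\]
Each tensor factor of $D$ has eigenvalues $2$ and $-1$, so
$\|X_t\|_2=10^n$. The variances of independent vectors add, so
$\E\|Y\|_2^2\le100^n/N$. Since $\|M\|_2\le\sqrt2$, Cauchy--Schwarz gives
$\E f\le10^n\sqrt{2/N}$.

The spectrum of $D$ lies in $[-2^{n-1},2^n]$, so
$|\Tr(MX_t)|\le2^n\cdot2^n\cdot\frac32\,2^n$ for every test $M$. Changing
one shot thus changes $f$ by at most $b=3\cdot8^n/N$. With probability at
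least $1-\delta$,
\[
\sqrt N f\le\sqrt2\cdot10^n+3\cdot8^n\sqrt{\tfrac12\ln(1/\delta)} .
\]
Squaring and using $(x+y)^2\le4x^2+\frac43y^2$ gives the claim.
\end{proof}

\section{Proof of corollary}\label{app:cor}

We work with the generators of the channels, so that no global phase has
to be chosen. Put $L=-iT[\bar H,\cdot\,]$, $\hat L=-iT[\hat H,\cdot\,]$ and
$\Gamma=L-\hat L$. Differentiating $e^{sL}e^{(1-s)\hat L}$ gives Duhamel's
formula
\[
\Lambda-\LU=\int_0^1e^{sL}\,\Gamma\,e^{(1-s)\hat L}\,ds .
\]
The two exponentials are channels, and both generators have diamond norm
at most $2/\pi$. The exponentials are therefore within $2s/\pi$ and
$2(1-s)/\pi$ of the identity map, and the integrand is within
$(2/\pi)\|\Gamma\|_\diamond$ of $\Gamma$. Hence
\[
\|\Lambda-\LU\|_\diamond\ge(1-2/\pi)\|\Gamma\|_\diamond
\ge\|\Gamma\|_\diamond/\pi .
\]
Let $\Omega$ be a maximally entangled unit vector, and put
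$w=\sum_j\Delta c_j(h_j\otimes\I)\Omega$. The vectors
$(h_j\otimes\I)\Omega$ with $h_j\ne\I$ are orthonormal and orthogonal to
$\Omega$. Evaluating $\Gamma\otimes\mathrm{id}$ on this state gives
\[
\|\Gamma\|_\diamond\ge
T\bigl\||w\rangle\langle\Omega|-|\Omega\rangle\langle w|\bigr\|_1
=2T\|\Delta c\|_2 .
\]
Thus $\|\Delta c\|_2\le\frac{\pi}{2T}\|\Lambda-\LU\|_\diamond$, which
proves~\eqref{eq:coeff} with a factor of two to spare. \qed

\section{Scaling of the full protocol}\label{app:global}

When patches are measured in parallel, they may all receive the same
input. The state $\sigma$ outside a patch then depends on $\psi$, and the
outputs $\omega_\psi$ need not come from a single channel $\Lambda_r$.
Lemma~\ref{lem:noise} and Eq.~\eqref{eq:split} are unaffected, since they
assume nothing about the outcome probabilities. The target $\Lambda$ does
not depend on the inputs of the other patches, so the argument
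of~\eqref{eq:bias} gives $\|\omega_\psi-\Lambda(\psi)\|_1\le2\CZ/r$ for
each $\psi$. By~\eqref{eq:frame} and~\eqref{eq:mean},
\[
\|\E\LI-\Lambda\|_*\le3^{-n}\cdot6^n\cdot2^n\cdot\frac{2\CZ}{r}
=4^n\,\frac{2\CZ}{r}.
\]
In each configuration, take
\[
N\ge\frac{\CQ(n)}{\eQ^2}\ln\frac{2^{4n}n_p}{\delta},\qquad
r\ge4^n\,\frac{2\CZ}{\eZ}.
\]
Then~\eqref{eq:claim} fails on a given patch with probability at most
$\delta/n_p$. By the union bound and Corollary~\ref{cor}, with probability
at least $1-\delta$ the error vector of every patch $i$ has Euclidean norm
at most $\varepsilon_i$. It has fewer than $4^n$ entries, so their
absolute values sum to at most $2^n\varepsilon_i$.

Each coefficient of $H$ is a combination of patch coefficients with
weights in $[-1,1]$, so its error is at most $2^n\sum_i\varepsilon_i$.
There are at most $4^nn_p$ such coefficients. The global Euclidean error
is therefore at most $4^n\sqrt{n_p}\sum_i\varepsilon_i$, which implies the
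Main result. \qed

\end{document}
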